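# Analog Secret Sharing Can Be Exponentially More Efficient Than Linear Secret Sharing over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private distributed computing over real data usually quantizes the data and applies a linear secret sharing scheme over a finite field. Soleymani, Mahdavifar and Avestimehr proposed to share the data in the analog domain instead, using Gaussian noise and accepting a small leakage and a small error. We show that this can reduce the size of the shares exponentially. For any fixed positive leakage and error, we give explicit families of responding and colluding sets on $N$ servers for which one real number per server, rounded to $O(\log N)$ bits, suffices. For the same families, every linear scheme over every finite field, and more generally every scheme over finite abelian groups, has shares $2^{\Omega(N)}$ times as long as the secret. This gap is the largest possible up to the constant in the exponent. We also construct complete access structures that have polynomial-size analog schemes with leakage and error $O(2^{-N})$, while the corresponding lower bound is $2^{N^{1-\varepsilon}}$. Both encoding and decoding are linear in our schemes, and no computational assumption is used.

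## I. Introduction

Computations over sensitive data are often delegated to servers that cannot be trusted with the data. A master node encodes the data into shares, the servers compute on them, and the master combines the results of the servers that respond. Certain sets of servers may collude, and they should learn almost nothing. Linear encodings, such as Shamir's [3], are the standard choice because they allow computation on the shares.

Shamir's scheme works over a finite field, so real data must first be quantized. Soleymani, Mahdavifar and Avestimehr [1] avoid this step by applying a Vandermonde matrix directly to the secret and a vector of Gaussian noise terms. Their argument for the analog domain is numerical: it avoids overflow. This leaves a basic question open. Is the analog domain only another way to implement finite-field schemes, or can it do something they cannot?

A small example shows where a difference could come from. Let $\xi_0=s$ be the secret, let $\xi_1,\dots,\xi_k$ be noise terms, and give $y_i=2\xi_{i-1}-\xi_i$ to server $i$. Over any finite field, with uniform noise, these shares are jointly independent of $s$. Over $\mathbb R$ they reveal
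$$\sum_i2^{-i}y_i=s-2^{-k}\xi_k,$$
which is almost $s$. An analog decoder does not have to cancel the noise, because it can make the noise small. We turn this observation into an exponential separation.

### A. Our contributions

We keep the form of the encoder of [1], but allow any real matrix and any families of responding and colluding sets. We compare it with *additive* schemes, in which the valid tuples of secret and shares form a finite abelian group. These include linear schemes over all finite fields and modulo all integers, with secrets of any block length.

Our first main result is Theorem 8. It gives explicit families on $N$ servers that have an analog scheme with one real symbol per server. Every additive scheme for them has total share length $2^{\Omega(N)}$ times the secret length. This holds for any fixed leakage and error. With leakage and error $N^{-\omega(1)}$, the lower bound is still $2^{N/\operatorname{polylog}N}$. A ratio of $N2^N$ is always achievable by a linear scheme [21], so the gap is essentially maximal. A similar separation holds for private evaluation of polynomials of any fixed degree (Corollary 9).

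Our second main result is Theorem 11. It concerns complete access structures, where every set of servers must either recover the secret or learn almost nothing. The analog scheme has polynomial size, uses polynomially many bits, and has exponentially small leakage and error. Every additive scheme needs ratio $2^{N^{1-\varepsilon}}$.

### B. Related work

Analog secret sharing has been developed for threshold collusion in [1], [2], [4]. There Shamir's scheme already uses one symbol per server. Gaussian schemes for general access structures appear in [5], for infinite sets of participants, and in [6], for correlated sources.

Linear schemes are equivalent to monotone span programs [7]. Exponential lower bounds for these were proved over the reals in [8], and Pitassi and Robere [9] proved $2^{\Omega(N)}$ bounds over every field. Structures that are hard for all fields but easy for some scheme are obtained by combining two characteristics [9], [10]. The resulting schemes are not linear. Our contribution is hardness for all finite abelian groups together with an efficient scheme that is linear over $\mathbb R$.

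The closest model to ours is the approximate monotone span program of Jeffery [11], introduced to study quantum space. We know of no earlier superpolynomial advantage of approximate over exact linear reconstruction in the information-theoretic setting. Noisy linear secret sharing with computational privacy, based on lattice assumptions, is used in [12].

Several of our tools are adapted from earlier work. Lemma 5 follows the closure and immunity method of Alekhnovich and Razborov [14], carried out here over $\mathbb Z$. A different integral version appears in [15]. Lemma 6 is an integer form of the lifting argument of [8], [9] for Razborov's rank method [13]. Section VI combines a device of Tardos [16], Berkowitz's treatment of slices [17], rational approximation of the sign function [18], [19], and partial garbling [20].

Section II gives the model and the protocol. Sections III and IV analyze accuracy and privacy. Section V proves the lower bound, Section VI treats complete access structures, and Section VII concludes.

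## II. Problem Formulation and the Protocol

A *pattern* on $N$ servers consists of a family $\mathcal A$ of responding sets and a family $\mathcal B$ of colluding sets. No responding set is contained in a colluding set. The pattern is a *complete access structure* if every subset of $[N]$ lies in one of the two families.

An *analog scheme* encodes $s\in[-r,r]$ as
$$y=hs+G\xi ,$$
where $h$ and $G$ are public and real, and $\xi$ has independent $\mathcal N(0,1)$ entries. Each entry of $y$, called a *symbol*, goes to one server. A subscript $A$ selects the rows held by the servers in $A$. Define
$$\rho(A)=\min\{\|\xi\| : h_A+G_A\xi=0\},$$
with $\rho(A)=\infty$ if there is no solution. This quantity is nondecreasing in $A$.

We use the two leakage metrics of [1]. The distinguishing security metric $\eta_s$ is the largest total variation distance between the laws of $y_A$ under two secrets. The mutual information metric $\eta_c$ is the largest value of $I(s;y_A)$ over distributions of $s$.

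**Lemma 1.** For every set $A$ of servers, the following hold.

1. If $\lambda^Th_A=1$, then $\rho(A)\ge1/\|G_A^T\lambda\|$.
2. If $\rho(A)>0$, some linear decoder outputs $s$ plus centered Gaussian noise of standard deviation $1/\rho(A)$.
3. We have $\eta_s\le r\rho(A)$ and $\eta_c\le\frac12\log_2(1+r^2\rho(A)^2)$.

*Proof.* Every solution $\xi$ satisfies $1=-\lambda^TG_A\xi$, which gives the first claim. If $\rho(A)=\infty$, some $\lambda$ has $\lambda^Th_A=1$ and $G_A^T\lambda=0$, and the third claim is vacuous.

Otherwise the minimizer has the form $\xi^\circ=G_A^T\nu$, and $\lambda=-\nu/\rho(A)^2$ gives the second claim. Finally, $y_A=G_A(\xi-s\xi^\circ)$ is a function of $\xi-s\xi^\circ$. The latter is equivalent to the output of a scalar Gaussian channel with gain $\rho(A)$. Its total variation distance is at most $2r\rho(A)/\sqrt{2\pi}$, and its capacity bounds $\eta_c$. ∎

A scheme is *$K$-separating* if $\rho\ge K$ on $\mathcal A$ and $\rho\le1/K$ on $\mathcal B$. It then has root-mean-square error at most $1/K$ and $\eta_s\le r/K$. Multiplying $G$ by a positive constant divides $\rho$ by that constant.

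An *additive scheme*, also called an abelian scheme [22], consists of finite abelian groups $S\ne0,H_1,\dots,H_N$ and a subgroup $C$ of $S\times H_1\times\dots\times H_N$. The elements of $C$ are the valid tuples of a secret and its shares. We require:

- **(R)** For $A\in\mathcal A$, the secret of an element of $C$ is determined by its shares in $A$.
- **(P)** For $B\in\mathcal B$ and $s\in S$, some element of $C$ has secret $s$ and zero shares in $B$.

The *cost* of the scheme is $\sum_i\log|H_i|/\log|S|$.

**Remark 1.** Allowing a small leakage or error probability does not enlarge this class. Let the master draw a uniform element of $C$ with the given secret. If (R) fails, the error probability is at least $1/2$ for some secret. If (P) fails, then $B$ distinguishes $s$ from $0$ with certainty.

We now construct the protocol. It is built from a flow problem on an expander graph.

### A. The flow problem

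Put $\Delta=138$ and $j=27$, so that $\Delta\ge5j+1$. For infinitely many $n$ there is an explicit simple $\Delta$-regular graph on $n$ vertices whose second largest eigenvalue is at most $2\sqrt{137}<23.5$ [23]. Fix one with $n\ge160\Delta$, let $E$ be its edge set, and put
$$d=\lfloor n/(160\Delta)\rfloor .$$
Let $e(U)$ count the edges inside a vertex set $U$. The eigenvalue bound gives
$$2e(U)\le(\Delta|U|/n+23.5)|U|\le j|U|\qquad\text{if }|U|\le n/40. \tag{1}$$

Orient the edges arbitrarily. For an integer $k\ge1$, let $\Sigma=\{0,\pm1,\pm2,\pm4,\dots,\pm2^k\}$. A *flow* is a vector $x\in\Sigma^E$. The *outflow* along $e$ is $x_e$ at its tail and $-x_e$ at its head.

A vertex is *satisfied* if its nonzero outflows can be partitioned into one singleton $(2^k)$ and any number of groups of the forms
$$(1),\qquad(\sigma,-\sigma),\qquad(\sigma,\sigma,-2\sigma). \tag{2}$$
Let $\operatorname{def}_v(x)$ be $2^k$ minus the total outflow at $v$. A satisfied vertex has $|\operatorname{def}_v|\le\Delta$, whereas $\sum_v\operatorname{def}_v=n2^k$ for every flow. The decoder will exploit this mismatch.

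### B. Descriptions of flows

A *description* stores a flow in *cells* with values in $\{0,\dots,L-1\}$. Each edge has its own cells and a rule that decodes their values to an element of $\Sigma$. All-zero cells decode to $0$. A vertex may also have private cells.

Let $\Gamma_v$ consist of the private cells of $v$ and the cells of its edges, and suppose $|\Gamma_v|\le w$. Each vertex has a list of *forbidden* partial assignments to $\Gamma_v$, each involving at most $\Delta+1$ cells. An assignment to all of $\Gamma_v$ is *allowed* if it extends none of them. We require:

- **(D1)** Every allowed assignment to $\Gamma_v$ decodes to edge values that satisfy $v$.
- **(D2)** There is an encoding of flows into cells in which $\Gamma_v$ depends only on the edges at $v$, and its assignment is allowed whenever $v$ is satisfied.

The *simple description* has one cell per edge, which stores $x_e$. It forbids every assignment to $\Gamma_v$ that does not satisfy $v$. Thus $L=2k+3$ and $w=\Delta$. A second description is used in Section VI.

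For each cell $\gamma$, introduce variables $z_{\gamma,1},\dots,z_{\gamma,L-1}$, called *bits*. Index all bits by $\beta\in[m]$, where $m\le nwL$. With $z_{\gamma,0}=1$ and $z_{\gamma,L}=0$, put $u_{\gamma,l}=z_{\gamma,l}-z_{\gamma,l+1}$. Then
$$\sum_{l=0}^{L-1}u_{\gamma,l}=1 \tag{3}$$
as polynomials. For a partial assignment $\phi$, let $u_\phi=\prod_\gamma u_{\gamma,\phi(\gamma)}$, and let $J(\phi)$ be the set of bits occurring in it.

### C. The protocol

Let $q=\lceil6m/d\rceil=O(wL)$, and let $b=(b_{\beta,l})$ be an $m\times q$ table of variables. For a *pointer vector* $a\in[q]^m$, write $b[a]=(b_{\beta,a_\beta})_{\beta\in[m]}$.

There is one server for each triple $(v,\phi,a_J)$, where $\phi$ is forbidden at $v$, $J=J(\phi)$, and $a_J\in[q]^J$. By (D1), the all-zero assignment is not allowed, so every vertex has a forbidden assignment. Hence
$$n\le N\le n\big((wL+1)q^2\big)^{\Delta+1}\le n(wL)^{C_1} \tag{4}$$
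for an absolute constant $C_1$. The pattern is as follows.

- For each $a\in[q]^m$, the responding set $A_a$ consists of the servers whose pointers agree with $a$.
- For each $b\in\{0,1\}^{m\times q}$, the colluding set $B_b$ consists of the servers $(v,\phi,a_J)$ with $u_\phi(b[a])=0$. This condition depends on $a$ only through $a_J$.

For each nonconstant monomial $M$ in $b$, take an independent $\xi_M\sim\mathcal N(0,1)$. For a polynomial $\Psi=\Psi_0+\sum_M\Psi_MM$, write
$$\langle\Psi\rangle=\Psi_0\,s+\sum_M\Psi_M\,\xi_M .$$

> **Algorithm 1: Analog secret sharing from flows.**
>
> *Encoding phase.* Send server $(v,\phi,a_J)$ the symbols $\langle u_\alpha(b[a])\rangle$, for all assignments $\alpha$ to $\Gamma_v$ extending $\phi$ and all $a$ extending $a_J$. Repetitions are omitted.
>
> *Decoding phase, from $A_a$.* Output
> $$\hat s=\frac1{n2^k}\sum_v\ \sum_{\alpha\text{ not allowed at }v}\operatorname{def}_v(\alpha)\,\langle u_\alpha(b[a])\rangle .$$

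Every symbol in this sum is held by a server in $A_a$. A server receives at most $(Lq^2)^w$ symbols. Under the simple description it receives exactly one.

## III. Accuracy Analysis

The decoder omits only the allowed assignments, and these have small defect.

**Theorem 2.** In Algorithm 1, the error $\hat s-s$ is a centered Gaussian with standard deviation at most $2\Delta(2L)^w2^{-k}/\sqrt n$. The absolute values of the decoding weights sum to at most $(\Delta+1)L^w$.

*Proof.* By (3), $\sum_\alpha u_\alpha=1$, where $\alpha$ ranges over all assignments to $\Gamma_v$. Let $x_e(\alpha)$ be the decoded value of an edge $e$ at $v$. Again by (3), the polynomial $\sum_\alpha x_e(\alpha)u_\alpha$ involves only the cells of $e$ and is the same at both ends of $e$. The outflows therefore cancel, and
$$\sum_v\sum_\alpha\operatorname{def}_v(\alpha)\,u_\alpha=n2^k$$
as polynomials. It follows that $\hat s=s-\langle R\rangle/(n2^k)$, where
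$$R=\sum_v\sum_{\alpha\text{ allowed}}\operatorname{def}_v(\alpha)\,u_\alpha(b[a]).$$

Only $\alpha=0$ gives a constant term, and it is not allowed. So $\langle R\rangle$ is pure noise. The polynomial $R$ has at most $nL^w$ monomials. Each occurs for at most two vertices and at most $2^w$ assignments per vertex, with coefficient $\pm1$ in $u_\alpha$. By (D1), $|\operatorname{def}_v(\alpha)|\le\Delta$ in these terms. Thus $\langle R\rangle$ has standard deviation at most $2^{w+1}\Delta\sqrt{nL^w}$, which proves the first claim.

The decoder has at most $nL^w$ terms, and $|\operatorname{def}_v|\le(\Delta+1)2^k$ always. This proves the second claim. ∎

## IV. Privacy Analysis

**Theorem 3.** Every colluding set satisfies $\rho(B_b)\le\theta$, where $\theta=\lceil\sqrt n\rceil(Lq)^w$.

*Proof.* Set $s=1$, and let $\xi_M\in\{0,1\}$ be the value of $M$ at the table $b$. Then $\langle\Psi\rangle=\Psi(b)$ for all $\Psi$. Every polynomial assigned to a server in $B_b$ is a multiple of its $u_\phi(b[a])$, so it vanishes at $b$. At most $n(Lq)^w$ monomials occur in the scheme, so $\|\xi\|\le\theta$. ∎

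Theorem 2 and the first part of Lemma 1 give
$$\rho(A_a)\ge\theta\cdot\frac{2^k}{4\Delta(2L^2q)^w}. \tag{5}$$

## V. Comparison with Finite-Field Schemes

We now show that every additive scheme for this pattern has cost at least $2^d$. We first construct an integer-valued measure on flows under which every vertex appears satisfied. We then convert it into a bound on the share size.

### A. A single vertex

**Lemma 4.** Split the edges at a vertex $v$ into sets $P$ and $Q$ with $|P|\le j$, and fix the values on $P$. There is a function $\kappa:\Sigma^Q\to\mathbb Z$, supported on the completions that satisfy $v$, such that
$$\sum_x\kappa(x)g(x)=g(0)$$
for every function $g$ of at most $j$ coordinates with values in an abelian group.

*Proof.* Use outflows as coordinates, and write $\delta_x$ for the point mass at $x$. Let $\tau_x$ be the tensor product whose factor at $e$ is $\delta_{x_e}-\delta_0$ if $x_e\ne0$, and $\delta_0$ otherwise. Its *weight* is the number of nonzero entries of $x$. Then $\delta_x$ is the sum of $\tau_{x'}$ over all $x'$ obtained from $x$ by setting some entries to zero.

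A term of weight greater than $j$ annihilates every function of at most $j$ coordinates. Let $\Lambda$ be the group generated by these terms and by the point masses of the satisfying completions. It suffices to show that $\tau_0=\delta_0$ lies in $\Lambda$.

First consider three edges alone. Call a triple *neutral* if it is zero or its nonzero entries form one group in (2). We claim that for each $\sigma\ne0$ in $\Sigma$, some integer combination $\pi_\sigma$ of neutral point masses satisfies
$$\pi_\sigma=\tau_{(\sigma,0,0)}+\text{terms of weight at least }2.$$
Work modulo the neutral point masses and the terms of weight at least $2$. Let $[e,\sigma]$ be the class of the weight-one term with value $\sigma$ on $e$. Pairs give $[e,\sigma]=-[e',-\sigma]$ for $e\ne e'$. Since there are three edges, $[e,\sigma]=[\sigma]$ does not depend on $e$, and $[-\sigma]=-[\sigma]$. Triples give $[2\sigma]=2[\sigma]$, and singletons give $[1]=0$. So all these classes vanish, proving the claim.

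Now let $x\in\Sigma^Q$ have weight $t\le j$. For each edge $e$ in its support, choose two helper edges and place $\pi_{x_e}$ on the three edges. On $|P|+1$ further edges, place a point mass whose values are $2^k$ and the negatives of the outflows on $P$. All these edges can be chosen distinct, because $|Q|\ge4j+1$. Place $\delta_0$ on the remaining edges.

The tensor product is supported on satisfying completions. It equals $\tau_x$ plus terms of weight greater than $t$. Downward induction on $t$ gives $\tau_x\in\Lambda$ for every $x$, including $x=0$. ∎

### B. The whole graph

Put $d_0=\Delta d\le n/160$. Call an event $\mathcal E\subseteq\Sigma^E$ *bad* if it depends on at most $d_0$ edges and some fixed vertex is unsatisfied throughout $\mathcal E$.

**Lemma 5.** There is a function $\mu:\Sigma^E\to\mathbb Z$ of total mass $1$ with $\mu(\mathcal E)=0$ for every bad event $\mathcal E$.

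*Proof.* Suppose not. Then $(1,0,\dots,0)$ is outside the image of the homomorphism $\mu\mapsto(\mu(\Sigma^E),(\mu(\mathcal E))_{\mathcal E})$. Some homomorphism to $\mathbb T=\mathbb R/\mathbb Z$ vanishes on the image but not on this vector. Applying it to the images of point masses shows that a nonzero constant $c_0\in\mathbb T$ is a $\mathbb T$-combination of indicators of bad events.

Every $g:\Sigma^E\to\mathbb T$ has a unique expansion $g=\sum_{I\subseteq E}g_I$, where $g_I$ depends only on $x_I$ and vanishes if $x_e=0$ for some $e\in I$. The *degree* of $g$ is the largest $|I|$ with $g_I\ne0$.

Let $\operatorname{Sol}(U)$ be the set of flows satisfying all vertices in $U$. A *$t$-certificate* expresses $c_0$ as a sum of functions of degree at most $t$, each vanishing on some $\operatorname{Sol}(U)$ with $|U|\le2d_0$. We have a $d_0$-certificate. We will lower its degree to $0$ and obtain a contradiction.

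*Closures.* Let $|I|\le d_0$. Call a vertex set $U$ *$I$-tight* if each of its vertices meets more than $j$ edges that belong to $I$ or lie inside $U$. If also $|U|\le n/40$, then (1) gives
$$(j+1)|U|\le2|I|+j|U|,$$
so $|U|\le2|I|$. The union of two such sets is $I$-tight and has size at most $4d_0\le n/40$. Hence there is a largest such set $\operatorname{cl}(I)$, and $|\operatorname{cl}(I)|\le2|I|$.

If $|I'|\le d_0$ and every edge of $I'$ belongs to $I$ or touches $\operatorname{cl}(I)$, then $\operatorname{cl}(I)\cup\operatorname{cl}(I')$ is $I$-tight. Therefore
$$\operatorname{cl}(I')\subseteq\operatorname{cl}(I). \tag{6}$$

*Removing vertices.* Let $g$ have degree at most $t\le d_0$ and vanish on $\operatorname{Sol}(U)$, where $|U|\le2d_0$. Call its nonzero components of size $t$ its *top components*. Fix $I$ with $|I|=t$.

If $U$ is not $I$-tight, choose a vertex $v\in U$ at which tightness fails. Let $P$ be the set of edges at $v$ that belong to $I$ or lie inside $U$, and let $Q$ be the other edges at $v$. With $\kappa_{x_P}$ from Lemma 4, define
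$$\tilde g(x)=\sum_{x'\in\Sigma^Q}\kappa_{x_P}(x')\,g(x_{E\setminus Q},x').$$
No edge of $Q$ touches $U\setminus\{v\}$, so $\tilde g$ vanishes on $\operatorname{Sol}(U\setminus\{v\})$. This operation acts on a component $g_{I'}$ in one of three ways.

- If $I'\cap Q=\emptyset$, the component is unchanged.
- If $1\le|I'\cap Q|\le j$, it becomes zero.
- If $|I'\cap Q|>j$, it becomes a function of the edges $(I'\setminus Q)\cup P$, which number fewer than $t$.

Thus the degree stays at most $t$, top components can only be deleted, and $g_I$ is kept.

Repeat until an $I$-tight set $U_1\subseteq U\cap\operatorname{cl}(I)$ remains. Then substitute $0$ for every edge that is outside $I$ and does not touch $U_1$. The resulting function $g'$ vanishes on $\operatorname{Sol}(U_1)$ and has $g'_I=g_I$. Its top components are among those of $g$, and all of their index sets satisfy (6).

*Lowering the degree.* Take a $t$-certificate with $t\ge1$ and a summand $g$ of degree $t$. Choose a top component $g_I$ for which $\operatorname{cl}(I)$ is minimal under inclusion. Then all top components of $g'$ have closure exactly $\operatorname{cl}(I)$. The difference $g-g'$ still vanishes on $\operatorname{Sol}(U)$ and has fewer top components.

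Repeat this for all summands until the remainders have degree less than $t$. For each vertex set $W$, let $g^W$ be the sum of the extracted functions $g'$ with $\operatorname{cl}(I)=W$. It vanishes on $\operatorname{Sol}(W)$, and all its top components have closure $W$. So top components cannot cancel between different sets $W$. The whole sum is constant, and hence every $g^W$ has degree less than $t$. This gives a $(t-1)$-certificate.

Finally, take a $0$-certificate and use $I=\emptyset$. Since $\operatorname{cl}(\emptyset)=\emptyset$, each constant summand $g=g'$ vanishes on all flows. Hence $c_0=0$, a contradiction. ∎

### C. The lower bound

For a matrix $Z$ with rows $a\in[q]^m$ and columns $b\in\{0,1\}^{m\times q}$, let $Z_i$ agree with $Z$ where $i\in A_a\setminus B_b$ and be zero elsewhere.

**Lemma 6.** There is an integer matrix $Z$ whose columns generate $\mathbb Z^{q^m}$ and for which $\operatorname{rank}_{\mathbb Q}Z_i\le2^{-d}q^m$ for every server $i$.

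*Proof.* Encode a flow $x$ as in (D2). Let $\bar z_{\gamma,l}(x)$ be $1$ if cell $\gamma$ has value at least $l$, and $0$ otherwise. Then $u_\phi(\bar z(x))$ is the indicator that the encoding extends $\phi$. Define
$$p(z)=\sum_x\mu(x)\prod_{\beta\in[m]}\big(z_\beta-1+\bar z_\beta(x)\big),\qquad Z(a,b)=p(b[a]).$$
The polynomial $p$ is multilinear, and its coefficient of $\prod_\beta z_\beta$ is $1$.

Fix $a^*$. For $T\subseteq[m]$, let the table $b^T$ have ones exactly at $(\beta,a^*_\beta)$ for $\beta\in T$. Then
$$\sum_T(-1)^{m-|T|}Z(a,b^T)=\mathbf 1[a=a^*],$$
because the alternating sum kills every monomial except the top one. So the columns generate $\mathbb Z^{q^m}$.

Now fix $i=(v,\phi,a_J)$ and a column $b$ with $i\notin B_b$. On the rows with $i\in A_a$, the vector $z_J=b[a]_J$ is fixed and has $u_\phi(z_J)\ne0$. Substitute it into $p$. For $T$ disjoint from $J$, the coefficient of $\prod_{\beta\notin J\cup T}z_\beta$ becomes
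$$\pm\mu\{x:\bar z_J(x)=z_J,\ \bar z_T(x)=0\}.$$
By (D2), this event depends on at most $(|T|+1)\Delta$ edges, and $v$ is unsatisfied throughout it. By Lemma 5, the coefficient vanishes when $|T|<d$.

On these rows, the column is therefore a sum of functions of $a$ that each ignore at least $d$ coordinates. Hence
$$\operatorname{rank}Z_i\le\binom md q^{m-d}\le\Big(\frac{3m}{dq}\Big)^dq^m\le2^{-d}q^m.\qquad∎$$

**Theorem 7.** For any description, every additive scheme for the pattern of Section II-C has cost at least $2^d$.

*Proof.* For every table $b$, choose an element $(s^b,y^b)\in C$ with zero shares in $B_b$. By (P), the secrets $s^b$ can be arbitrary. For every $a$, form
$$c^a=\sum_bZ(a,b)\,(s^b,y^b)\in C.$$
The columns of $Z$ generate $\mathbb Z^{q^m}$. So, as the choices vary, the list of secrets of the elements $c^a$ takes all $|S|^{q^m}$ values.

Write $y_i=(y_i^b)_b$. For $i\in A_a$, the $i$-th share of $c^a$ is $(Z_iy_i)_a$. By (R), the list of secrets is determined by the vectors $Z_1y_1,\dots,Z_Ny_N$. The Smith normal form of $Z_i$ shows that $Z_iy_i$ takes at most $|H_i|^{\operatorname{rank}Z_i}$ values. Thus
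$$|S|^{q^m}\le\prod_i|H_i|^{2^{-d}q^m}.\qquad∎$$

We can now state the first main result.

**Theorem 8.** For infinitely many $n$ and every $K\ge2$, there is an explicit pattern on $N$ servers, with $n\le N\le n(2\log_2K)^{O(1)}$, such that:

1. it has a $K$-separating analog scheme with one real symbol per server;
2. every additive scheme for it has cost $2^{\Omega(n)}$.

The implied constants are absolute. In particular, the cost is $2^{\Omega(N)}$ for fixed $K$, and at least $2^{N/\operatorname{polylog}N}$ for $K=n^{\log n}$.

*Proof.* Use the simple description. Then $w=\Delta$ and $L,q=O(k)$, so (5) gives $\rho(A_a)\ge K^2\theta$ for some $k=O(\log K)$. Multiply the noise by $K\theta$, and apply Theorem 3, Theorem 7 and (4). ∎

**Remark 2.** The advantage does not come from infinite precision. The noise in each share has standard deviation $\operatorname{poly}(N,K)$. Clipping all shares at magnitude $r+\operatorname{poly}(N,K)$ therefore changes them with probability at most $2^{-NK}$. By Theorem 2, rounding with step $1/(K(\Delta+1)L^\Delta)$ adds at most $1/K$ to the error. Neither operation increases leakage. So $O(\log(NK(1+r)))$ bits per server suffice.

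**Remark 3.** A nonzero error is essential. The proof of Theorem 7 also applies to real vector spaces, with dimension in place of log-cardinality. Hence an analog scheme with $\rho=\infty$ on $\mathcal A$ and $\rho<\infty$ on $\mathcal B$ needs at least $2^d$ symbols. In [1], accuracy is lost through rounding. Here, small private analog schemes must lose accuracy even in exact arithmetic.

The separation carries over to the computational task of [1].

**Corollary 9.** Fix $D\ge1$ and $K\ge2$. For infinitely many $N'$ there is a pattern on $N'$ servers for which every additive scheme has cost $2^{\Omega(N'^{1/D})}$, and which has the following analog protocol.

The data is $s\in[-r,r]^\ell$, and each server stores $D$ symbols per coordinate. To evaluate a polynomial $f$ of degree at most $D$, each server returns one number. From any responding set, the master linearly recovers $f(\hat s)$, where each coordinate of $\hat s-s$ is a centered Gaussian with standard deviation at most $1/K$. Every colluding set has $\eta_s\le r\sqrt\ell/K$.

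*Proof.* Share the coordinates independently by Theorem 8, giving vectors $y_i\in\mathbb R^\ell$. The new servers are the $D$-tuples of old servers, and each holds the shares of its members. The responding and colluding sets are the sets $A^D$ and $B^D$. Privacy follows as in Lemma 1.

Let $\tilde f$ be a $D$-linear form with $\tilde f((1,s),\dots,(1,s))=f(s)$. Server $(i_1,\dots,i_D)$ returns $\tilde f((h_{i_1},y_{i_1}),\dots,(h_{i_D},y_{i_D}))$. The decoder $\lambda$ of $A$ satisfies $\sum_i\lambda_i(h_i,y_i)=(1,\hat s)$. So summing the answers with weights $\lambda_{i_1}\cdots\lambda_{i_D}$ gives $f(\hat s)$.

Given an additive scheme for the new pattern, split each tuple's share into $D$ summands, one for each member. This is an additive scheme for the old pattern with $D$ times the cost. ∎

## VI. Complete Access Structures

The patterns above make no demand on most sets of servers. We now assign every set to one of the two families while keeping the analog scheme small. This needs a ratio of $2^{\Omega(N^2)}$ in (5), and hence a more compact description.

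Fix $\varepsilon\in(0,1)$ and let $n$ be large. Polynomial bounds in this section may depend on $\varepsilon$.

### A. A floating-point description

Let $\varepsilon'=\varepsilon/(4C_1)$, and put
$$L=\lceil n^{\varepsilon'}\rceil,\qquad c=\lceil5/\varepsilon'\rceil,\qquad k=L^c-1\ge n^5-1.$$
Each edge has a sign cell and $c$ cells holding the base-$L$ digits of an exponent $t\in\{0,\dots,k\}$. The edge decodes to $2^t$ if the sign cell is $1$, to $-2^t$ if it is $2$, and to $0$ otherwise.

At a vertex, the *profile* of the sign position lists the $\Delta$ decoded signs. The profile of a digit position records which of its $\Delta$ digits equal $0$, which equal $L-1$, which pairs are equal, and which ordered pairs differ by exactly $1$.

The $c+1$ profiles determine which exponents equal $0$ or $k$, and which are equal or consecutive. For the last point, $t'=t+1$ exactly when one digit increases by $1$, all lower digits change from $L-1$ to $0$, and all higher digits agree. So the list of profiles determines whether the vertex is satisfied.

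The number of such lists is bounded in terms of $c$, so it is at most $L$ for large $n$. Give each vertex one private cell, and assign a distinct value of this cell to each satisfying list. Forbid an assignment to the private cell and the $\Delta$ cells of one position unless the private cell names a satisfying list with the correct profile at that position.

This description satisfies (D1) and (D2), with constant $w=\Delta(c+1)+1$. Since $w\le L$ for large $n$, (4) gives
$$N=O(n^{1+\varepsilon/2}). \tag{7}$$
Algorithm 1 now has polynomially many symbols and noise terms, with coefficients in $\{0,\pm1\}$.

Multiply every symbol by $2^k$ and add a fresh $\mathcal N(0,1)$ term to it. Call the result the *base scheme*, and let $h,G,\rho$ refer to it from now on. Its covariance matrix $V=GG^T$ is integral and positive definite. We still have $\rho(B_b)\le\theta$. The two parts of Theorem 2 give $\rho(A_a)\ge2^k/\operatorname{poly}(n)$.

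### B. Completing the pattern

Put $F=4^N$ and $\theta_t=\theta F^{2(N+1-t)}$ for $0\le t\le N$. Define
$$\mathcal A^*=\{A:\rho(A)\ge\theta_{|A|}\},$$
and let $\mathcal B^*$ be its complement. The family $\mathcal A^*$ is closed under taking supersets. It contains no $B_b$, because $\theta<\theta_N$. It contains every $A_a$, because $\log\theta_0=O(N^2)=o(k)$. Membership is decidable in polynomial time, since
$$1+\rho(A)^2=1+h_A^TV_A^{-1}h_A=\frac{\det(V+hh^T)_A}{\det V_A}. \tag{8}$$
Here a subscript on a square matrix selects a principal submatrix.

The base scheme has no gap for sets near their threshold, so we add a component that decides these sets. It is convenient to allow *masks* at first. These are extra noise terms that are not counted in the norm defining $\rho$. A scheme has *polynomial size* if its matrices have polynomial dimensions and integer entries of polynomial bit length.

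**Lemma 10.** For each $1\le t\le N$ there is a polynomial-size scheme with masks whose function $\rho_t$ satisfies:

- $\rho_t(A)=0$ if $|A|<t$;
- $\rho_t(A)\ge F$ if $|A|=t$ and $A\in\mathcal A^*$;
- $\rho_t(A)\le1/F$ if $|A|=t$ and $A\in\mathcal B^*$.

*Proof.* Let $\chi\in\{0,1\}^N$ be the indicator of $A$, and put
$$\omega=2\det(V+hh^T)_A-2(1+\theta_t^2)\det V_A+1.$$
This is an odd integer. By (8), it is positive exactly when $\rho(A)\ge\theta_t$. Choose a polynomially bounded $\ell$ with $|\omega|\le2^\ell$ for all $A$, and let
$$\Pi(\omega)=\prod_{i=0}^{\ell}(\omega+2^i)^{2N}.$$
For $\omega\ge1$, every ratio $|\omega-2^i|/(\omega+2^i)$ is at most $1$, and one is at most $1/3$. Hence $|\Pi(\omega)/\Pi(-\omega)|$ is at least $F$, possibly infinite, when $\omega>0$. By symmetry it is at most $1/F$ when $\omega<0$.

An algebraic branching program is an acyclic directed graph with affine edge labels. It computes the sum, over paths from source to sink, of the products of the labels. The determinant has an explicit program of polynomial size [24], and sums and products correspond to parallel and series connection.

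For any square matrix $M$ indexed by the symbols, $\det M_A=\det(I-X+XM)$, where $X$ is diagonal with entry $\chi_i$ in the rows of server $i$. So there is a polynomial-size program with labels affine in $\chi$, one source and two sinks, whose two path sums are $\Pi(\omega)$ and $\Pi(-\omega)$.

Assign a value $R_\nu$ to every node $\nu$. The source gets $0$, the two sinks get $s$ and a noise term $\xi$, and all other nodes get masks. For each node that is not a sink, let
$$\psi_\nu(\chi)=R_\nu-\sum_{\nu\to\nu'}\operatorname{label}_{\nu\nu'}(\chi)\,R_{\nu'}.$$
Solving backward from the sinks shows that the masks can make the vector $\psi(\chi)$ zero exactly when
$$\Pi(\omega)s+\Pi(-\omega)\xi=0. \tag{9}$$

Write $\psi(\chi)=\psi^0+\sum_i\chi_i\psi^i$. Using new masks, split $\psi^0=\zeta^1+\dots+\zeta^N$. Give $\zeta^i+\psi^i$ to server $i$. Also share $\zeta^i$ among the other servers as in Shamir's scheme. That is, take a polynomial of degree $t-1$ with constant term $\zeta^i$ and masks as its other coefficients, and give its value at $i'$ to each server $i'\ne i$. Fewer than $t$ of these values can always be made zero, while $t$ zero values force $\zeta^i=0$.

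If $|A|=t$, making all shares of $A$ zero amounts to $\zeta^i=-\chi_i\psi^i$ for all $i$. This is possible exactly when $\psi(\chi)=0$. By (9), $\rho_t(A)=|\Pi(\omega)/\Pi(-\omega)|$.

If $|A|<t$, only the $\zeta^i$ with $i\in A$ are constrained. Since $A\ne[N]$, its shares can be made zero with $\xi=0$. ∎

**Theorem 11.** For every $\varepsilon\in(0,1)$ and infinitely many $N$, there is a complete access structure on $N$ servers, decidable in polynomial time, such that:

1. it has an explicit $2^N$-separating analog scheme of polynomial size;
2. every additive scheme for it has cost at least $2^{N^{1-\varepsilon}}$.

*Proof.* Take $(\mathcal A^*,\mathcal B^*)$. It extends the pattern of Section II-C, and $N^{1-\varepsilon}=o(n)$ by (7). So the second claim follows from Theorem 7.

For each $1\le t\le N$, take a mask $s_t$ and share it by Lemma 10. Share $s-s_t$ by a copy of the base scheme with its noise multiplied by $\theta_t/F$. That copy has $\tilde\rho_t=F\rho/\theta_t$. All components use independent noise. With the convention $0\cdot\infty=0$, the combined scheme has
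$$\rho^*(A)^2=\sum_{t=1}^N\min_{s_t}\big[s_t^2\rho_t(A)^2+(1-s_t)^2\tilde\rho_t(A)^2\big].$$
The $t$-th term lies between $\frac12\min(\rho_t,\tilde\rho_t)^2$ and $\min(\rho_t,\tilde\rho_t)^2$.

If $A\in\mathcal A^*$, both quantities are at least $F$ at $t=|A|$. Hence $\rho^*(A)\ge F/\sqrt2\ge2^N$.

If $A\in\mathcal B^*$, then $\rho_t(A)\le1/F$ for $t\ge|A|$. For $t<|A|$ we have $\tilde\rho_t(A)<F\theta_{|A|}/\theta_t\le1/F$. Hence $\rho^*(A)^2\le N/F^2$.

Finally, replace the masks by independent Gaussians of standard deviation $\sigma_0$. A mask vector $\zeta$ now adds $\|\zeta\|^2/\sigma_0^2$ to the squared norm, so $\rho^*$ does not decrease. For $A\in\mathcal B^*$, the old minimizers are given by the Lagrange conditions, an integer linear system of polynomial size. By Cramer's rule, one of them has $\|\zeta\|\le2^{\operatorname{poly}(N)}$, uniformly in $A$. A suitable $\sigma_0=2^{\operatorname{poly}(N)}$ therefore gives
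$$\rho^*(A)^2\le(N+1)/F^2\le4^{-N}$$
on $\mathcal B^*$. ∎

The decoder of Lemma 1 also solves a rational linear system of polynomial size. It can be computed in polynomial time, and its weights have polynomial bit length. As in Remark 2, the shares can then be rounded to polynomially many bits.

## VII. Conclusion and Discussions

We have shown that the analog encoder of [1], with a general matrix, can be exponentially more efficient than quantization followed by a linear scheme over any finite field or finite abelian group. The advantage survives rounding, and it holds for complete access structures with exponentially small leakage and error. It comes from allowing the decoder to leave a little noise uncancelled.

The results are asymptotic, and the constants are far too large for practice. The patterns are designed for the separation, and for thresholds no such gap exists. The lower bound does not extend to arbitrary statistical schemes over finite alphabets, since a rounded analog scheme is itself such a scheme.

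Two questions remain. One is whether a complete access structure can have an analog scheme with one symbol per server and still require exponential additive cost. The other is whether a superpolynomial gap occurs for patterns that arise from actual network topologies.
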